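# Two-stage stochastic minimum $s-t$ cut problems: Tight inapproximability on planar graphs for every fixed number of scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rebennack, Prokopyev, and Singh proved that the two-stage stochastic minimum $s-t$ cut problem is strongly $\mathcal{NP}$-hard with two scenarios and a common terminal. We determine its approximation threshold for every fixed number $K\ge2$ of scenarios. Ratio $K$ is attainable in polynomial time, and ratio $K-\varepsilon$ is $\mathcal{NP}$-hard for every $\varepsilon>0$. The hard instances are undirected planar grids with a root and a common terminal attached. They have unit first-stage costs and equally likely scenarios. If expected second-stage costs are at most $\lambda\geq1$ times the first-stage costs, the threshold is $\min\{K,\lambda\}$, which is also the integrality gap of the standard formulation. For fixed $K$, this yields a dichotomy over all minor-closed graph classes. Under the exponential time hypothesis, beating the threshold requires time almost exponential in the width of the grid. When $K$ is part of the input, ratio $2^{\log^{1-\gamma}n}$ is $\mathcal{NP}$-hard on $n$-node instances for every $\gamma\in(0,1)$.

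**KEYWORDS**

complexity, hardness of approximation, minimum $s-t$ cut problem, planar graphs, treewidth, two-stage stochastic programming

## 1 | INTRODUCTION

Consider an undirected graph $G=(V,E)$ with $n$ nodes and nonnegative edge costs. A cheapest set of edges separating two given nodes can be found with one maximum flow computation. Rebennack, Prokopyev, and Singh [25] studied an extension in which some edges are removed now and the others after the future costs and the terminal have been revealed.

**Definition 1.** ([25]). An instance of the *two-stage stochastic minimum $s-t$ cut problem* consists of a graph $G=(V,E)$, a root $s$, first-stage costs $c_e\ge0$, and $K$ scenarios. Scenario $k$ has a probability $p^k$, a terminal $t^k\neq s$, and second-stage costs $d_e^k\ge0$. A solution consists of edge sets $E_0,E_1,\dots,E_K$ such that $E_0\cup E_k$ separates $s$ from $t^k$ for every $k$. Its cost is
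$$\sum_{e\in E_0}c_e+\sum_{k=1}^Kp^k\sum_{e\in E_k}d_e^k,$$
and $z^*$ denotes the minimum cost.

The main theorem of [25] states that the decision version is strongly $\mathcal{NP}$-complete, already for $K=2$ and $t^1=t^2$. Its proof is a cost-preserving reduction from the three-terminal cut problem [7], so it also excludes an approximation scheme unless $\mathcal P=\mathcal{NP}$. However, three-terminal cut can be approximated within $12/11$ [17] and is polynomially solvable on planar graphs [7]. The reduction therefore settles neither the best approximation ratio nor the planar case.

Earlier approximation algorithms concern the case in which each vector $d^k$ is a multiple of $c$. Dhamdhere et al. [8] studied this cost model, and Golovin et al. [14] obtained ratio 4 for the stochastic problem on undirected graphs. Hardness results for other two-stage network problems with general costs can be found in [13].

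With general costs, Definition 1 contains the multicut problem with $K$ pairs. To see this, join the root to the $k$th source by an edge that is prohibitively expensive in the first stage and in scenario $k$, and free otherwise. Directed multicut is hard to approximate within $K-\varepsilon$ under the Unique Games Conjecture [4, 19], and a proof of that conjecture has recently been announced [21]. This gives the threshold $K$ for general *directed* graphs. The argument does not extend to undirected graphs, where multicut has an $O(\log K)$-approximation [12] and, for fixed $K$ and planar graphs, an exact polynomial algorithm [6].

Closest to our method is the work of Khodaverdian et al. [18]. Using Feige's multi-prover system [11], they proved $(K-\varepsilon)$-hardness for buying a subgraph that *connects* a pair of nodes in each of $K$ given graphs. The formulas in our Lemma 4 are the series-parallel duals of their nested gadgets. The main additional step is to realize all $K$ formulas in a single planar grid in which every edge can be cut at unit cost.

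Say that an instance has *inflation at most* $\lambda\ge1$ if $\sum_kp^kd_e^k\le\lambda c_e$ for all $e\in E$. Our contributions are as follows.

(i) For fixed $K\ge2$, rational $\lambda\in(1,K]$, and $\varepsilon>0$, ratio $\lambda-\varepsilon$ is $\mathcal{NP}$-hard on undirected planar instances with a common terminal, $p^k=1/K$, $c_e=1$, and $d_e^k\in\{0,\lambda\}$ (Theorem 1). This matches the elementary ratio $\min\{K,\lambda\}$ for inflation at most $\lambda$. The proof does not use unique games.

(ii) Under the exponential time hypothesis (ETH), this bound also holds for algorithms that are fixed-parameter tractable in the optimal cost, and for algorithms with running time $2^{w^{1-\gamma}}n^{O(1)}$, where $w$ is the width of the grid and $\gamma>0$. For polynomial algorithms and $\lambda=K$, it extends under ETH to $K=n^{\Omega(1/\log\log n)}$ (Theorem 2).

(iii) If $K$ is part of the input and $\lambda=K$, then ratio $2^{\log^{1-\gamma}n}$ is $\mathcal{NP}$-hard on the same graphs for every $\gamma\in(0,1)$ (Theorem 3).

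(iv) For fixed $K\ge2$ and any minor-closed graph class, either the problem is solvable in linear time or every constant ratio below $K$ is $\mathcal{NP}$-hard (Theorem 4).

Section 2 gives the formulation and the upper bound. Section 3 contains the grid construction and the hardness results. Section 4 treats bounded treewidth and the dichotomy, and Section 5 closes with open questions.

## 2 | MATHEMATICAL PROGRAMMING FORMULATION

For undirected graphs, the model of [25] can be written as

$$\min\ \sum_{e\in E}c_ey_e+\sum_{k=1}^Kp^k\sum_{e\in E}d_e^ku_e^k\tag{2.1a}$$

$$\text{s.t.}\quad y_e+u_e^k\ge|x_i^k-x_j^k|,\qquad\forall e=ij\in E,\quad k=1,\dots,K;\tag{2.1b}$$

$$x_s^k=0,\quad x_{t^k}^k=1,\qquad k=1,\dots,K,\tag{2.1c}$$

with all variables binary. Let $z_{LP}$ be the optimal value when the variables range over $[0,1]$. The next bound comes from the standard device of solving the scenarios separately.

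**Proposition 1.** *If the inflation is at most $\lambda\ge1$, then $K$ minimum cut computations yield a solution of cost at most $\min\{K,\lambda\}\,z_{LP}$.*

*Proof.* Let $C_k$ be a minimum $s-t^k$ cut for the costs $\hat c_e^k=\min\{c_e,p^kd_e^k\}$. Put $e\in C_k$ into $E_0$ if $c_e\le p^kd_e^k$, and into $E_k$ otherwise. This solution costs at most $\sum_k\hat c^k(C_k)$.

Let $(x,y,u)$ be optimal for the relaxation. Then $y+u^k$ is a fractional $s-t^k$ cut, so the max-flow min-cut theorem gives $\hat c^k(C_k)\le\sum_e\hat c_e^k(y_e+u_e^k)$. Sum over $k$ and use $\sum_k\hat c_e^k\le\min\{K,\lambda\}c_e$ and $\hat c_e^k\le p^kd_e^k$. ■

The same proof applies to directed graphs. Ratio $\lambda$ is also attained by never using the first stage, since postponing the first-stage cuts of an optimal solution multiplies their cost by at most $\lambda$. We show that these guarantees are best possible on the following instances.

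**Definition 2.** (Grid instance). Let $K\ge2$ and let $\lambda\in(1,K]$ be rational. In a *$(K,\lambda)$-grid instance* of *width* $w$, the graph consists of a rectangular grid with $w$ columns, a root $s$ adjacent to every node of the top row, and a node $t$ adjacent to every node of the bottom row. For all $e$ and $k$,
$$t^k=t,\qquad p^k=1/K,\qquad c_e=1,\qquad d_e^k\in\{0,\lambda\}.$$

These instances are planar and have inflation at most $\lambda$. We write $G_k$ for the subgraph formed by the edges with $d_e^k=\lambda$. All other edges are free in scenario $k$, so it suffices to separate $s$ from $t$ in $G_k$.

## 3 | COMPUTATIONAL COMPLEXITY

### 3.1 | Transformation of formulas to grids

All our reductions pass through one auxiliary problem.

**Definition 3.** (Read-once system). A *read-once system* $\Phi=(\Phi_1,\dots,\Phi_K)$ on a finite set $X$ consists of $K$ formulas of the following form:

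- A formula is a conjunction of one or more *blocks*.
- A block is a disjunction of an odd number of *terms*.
- A term is a conjunction of one or more *clauses*.
- A clause is a nonempty subset of $X$. It is satisfied by $Y\subseteq X$ if it meets $Y$.

The clauses within any one formula are pairwise disjoint. We write $\operatorname{opt}(\Phi)$ for the minimum size of a set $Y$ satisfying all $K$ formulas.

Let $W$ be the largest number of clauses in a formula. We construct a $(K,\lambda)$-grid instance in which $G_k$ represents $\Phi_k$. Each $G_k$ is routed through prescribed locations, in the spirit of [22]. The routes of different scenarios may cross at nodes, because such crossings do not affect any single $G_k$.

The columns are indexed in lexicographic order by pairs $(j,k)$ with $1\le j\le2W-1$ and $0\le k\le K$. Number the clauses of $\Phi_k$ in their order of appearance. Clause $i$ receives a *wire*, which is a path from the top row to the bottom row.

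The rows are grouped into bands. Between consecutive bands, wire $i$ of scenario $k$ lies in column $(i+o_k,k)$, where the *offset* $o_k\in\{0,\dots,W-1\}$ is initially zero. Wires run straight down unless stated otherwise. The first and the last band are *junction bands*. Between them, each $\xi\in X$ has a *shifting band* followed by a *gate band*.

- **Shifting band of $\xi$.** Each scenario owns $W$ rows of this band. If $\xi$ belongs to clause $i$ of $\Phi_k$, then $o_k$ is changed to $W-i$. The wires of scenario $k$ move horizontally to their new columns in the rows it owns, one wire per row. They move in right-to-left order if the offset increases, and in left-to-right order otherwise. If $\xi$ does not occur in $\Phi_k$, the offset is unchanged.

- **Gate band of $\xi$.** This band has two rows. Let $e_\xi$ be the edge between them in column $(W,0)$. If $\xi$ occurs in $\Phi_k$, the wire of its clause arrives in column $(W,k)$. That wire runs left to column $(W,0)$ in the first row, traverses $e_\xi$, and returns to column $(W,k)$ in the second row. The edges of these detours, over all $k$, form the *gate* of $\xi$.

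- **Junction bands.** Each scenario owns $|X|$ rows of each junction band. Consider a block of $\Phi_k$ with terms $1,\dots,r$. For $1\le a<r$, terms $a$ and $a+1$ are linked by a *junction*, placed in the bottom band if $a$ is odd and in the top band if $a$ is even. The junction has one *rung* in each row of that band owned by scenario $k$. A rung is the horizontal path from the first wire of term $a$ to the last wire of term $a+1$.

- **Root and terminal.** In each block, the wires of the first term are extended at the top to $s$, and the wires of the last term are extended at the bottom to $t$.

Let $G_k$ be the union of the wires and rungs of scenario $k$. This determines the second-stage costs. The *middle part* of a wire is its portion between the two junction bands.

**Lemma 1.** *The construction takes polynomial time and produces a $(K,\lambda)$-grid instance of width less than $2W(K+1)$ with*
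$$\frac{\lambda}{K}\operatorname{opt}(\Phi)\le z^*\le\operatorname{opt}(\Phi).$$
*The upper bound is witnessed by a solution with zero second-stage cost. Any solution of cost $z$ can be converted in polynomial time into a satisfying set of size at most $Kz/\lambda$.*

*Proof.* There are $(2W-1)(K+1)$ columns and $|X|(2K+KW+2)$ rows, and $W\le|X|$. We first establish three properties.

(A) *The wires of one scenario are node-disjoint, apart from $s$ and $t$, and keep their left-to-right order.* Suppose that the offset increases from $o$ to $o'$. When wire $i$ moves, the wires with larger index are already to the right of column $(i+o',k)$. Those with smaller index are still to the left of column $(i+o,k)$. A decrease is symmetric. A detour stays within the columns $(W,\cdot)$, where its scenario has no other wire in that band.

(B) *An edge outside the gates lies on at most one wire. If an edge in the gate of $\xi$ lies on a wire, then the clause of that wire contains $\xi$.* Outside the gates, the column of a vertical wire edge, or of a wire edge at $s$ or $t$, determines its scenario. So does the row of a horizontal wire edge. The first claim thus follows from (A). In a gate band, a wire without a detour uses only a vertical edge in a column $(j,k)$ with $k\ge1$. No such edge belongs to the gate.

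(C) *For every $s-t$ path in $G_k$ there is a block such that, for each term of the block, the path contains the entire middle part of a wire of that term.* By (A), a rung meets exactly those wires of its scenario that belong to its two terms. Each term has at most one junction in each junction band, so distinct junctions of a scenario are disjoint. In particular, the subgraphs of different blocks meet only in $s$ and $t$, and the path stays within one block.

Regard $s$ as a top junction preceding the first term of this block, and $t$ as a bottom junction following the last. As the number of terms is odd, the junctions before and after any term lie at opposite ends of its wires. Deleting the middle parts of these wires therefore separates $s$ from $t$ within the block. The interior nodes of a middle part have degree two in $G_k$, which proves (C).

*Upper bound.* Let $Y$ satisfy all formulas. Set $E_0=\{e_\xi:\xi\in Y\}$, and let $E_k$ consist of all edges outside $G_k$. The cost is $|Y|$, all of it paid in the first stage. Each block has a term all of whose clauses meet $Y$. Every wire of this term has an edge of $E_0$ in its middle part. By (C), the solution is feasible.

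*Lower bound.* Take a solution of cost $z$, and let
$$F=E_0\cup\bigcup_{k=1}^K\bigl(E_k\cap E(G_k)\bigr).$$
Since $\lambda/K\le1$, we have $z\ge(\lambda/K)|F|$. Moreover, $F$ separates $s$ from $t$ in every $G_k$. It suffices to find a satisfying set $Y$ with $|Y|\le|F|$.

If $|F|\ge|X|$, take $Y=X$. Otherwise, every junction has a rung that avoids $F$. If every term of some block had a wire avoiding $F$, these wires and rungs would connect $s$ to $t$. Hence every block has a term all of whose wires meet $F$.

For each $e\in F$ that lies on a wire, put one element into $Y$. If $e$ lies in the gate of $\xi$, choose $\xi$. Otherwise, choose any element of the clause of the unique wire through $e$. By (B), a clause meets $Y$ whenever its wire meets $F$. Thus $Y$ satisfies every block, and $|Y|\le|F|$. ■

As a first application, we quantify the loss of total unimodularity observed in [25].

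**Proposition 2.** *The supremum of $z^*/z_{LP}$ over $(K,\lambda)$-grid instances with $z_{LP}>0$ equals $\lambda$.*

*Proof.* Proposition 1 gives the upper bound. For a prime $r>K$, let $X=\mathbb Z_r^2$ and
$$\Phi_k=\bigvee_{a\in\mathbb Z_r}\ \bigwedge_{i\in\mathbb Z_r}\{(i,ki+a)\}.$$
A satisfying set contains $K$ lines with distinct slopes. Hence $\operatorname{opt}(\Phi)\ge Kr-\binom K2$, and $z^*\ge\lambda(r-K/2)$ by Lemma 1.

Set $y_e=1/r$ on the $r^2$ edges $e_\xi$ and $u_e^k=1$ outside $G_k$. All other entries of $y$ and $u$ are zero. By (C), every $s-t$ path has length at least one under $y+u^k$. Let $x_i^k$ be the distance from $s$ to $i$, truncated at one. This solution is feasible, so $z_{LP}\le r$. Now let $r\to\infty$. ■

### 3.2 | Fixed number of scenarios: the threshold

A *projection game* $\Gamma$ consists of a bipartite multigraph with edge set $H$, an alphabet $\Sigma$ with $|\Sigma|\ge2$, and a map $\pi_h:\Sigma\to\Sigma$ for each $h\in H$. A labeling of the nodes satisfies $h$ if $\pi_h$ maps the label of its left end to the label of its right end. The largest fraction of edges satisfied by a labeling is $\operatorname{val}(\Gamma)$. In the repeated game $\Gamma^j$, nodes, edges, and labels are $j$-tuples, and the maps act coordinatewise.

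We use two known results. The size $\nu$ of a 3SAT formula is its number of variables plus its number of clauses.

**Lemma 2.**

(a) ([20]). *For every $\delta>0$ there are an alphabet $\Sigma$ and a polynomial-time reduction from 3SAT to projection games over $\Sigma$ with $|H|\le\nu^{1+o(1)}$. Satisfiable formulas give value 1, and unsatisfiable formulas give value at most $\delta$.*

(b) ([23], strengthening [24] for projection games). *For every $\eta>0$ there is $\beta>0$, independent of the alphabet, such that $\operatorname{val}(\Gamma)\le1-\eta$ implies $\operatorname{val}(\Gamma^j)\le2^{-\beta j}$ for all $j\ge1$.*

The almost linear size in (a) is needed only for Theorem 2(a). In the other uses of (a), the PCP theorem [1] would suffice.

**Definition 4.** ($K$-party labeling). An instance has a finite set $T$ of tests and a set $L$ of labels. A test $\tau$ specifies a question $q_k(\tau)$ for each party $k$ and a set $R_\tau\subseteq L^K$. A strategy $\sigma_k$ assigns a label to each question of party $k$.

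- The instance is *perfect* if there are strategies with $(\sigma_k(q_k(\tau)))_{k=1}^K\in R_\tau$ for all $\tau$.
- Parties $k\ne l$ *agree* at $\tau$ if some $\alpha\in R_\tau$ has $\alpha_k=\sigma_k(q_k(\tau))$ and $\alpha_l=\sigma_l(q_l(\tau))$.
- The instance is *$\delta$-sound* if, for all strategies, every two parties agree at no more than $\delta|T|$ tests.

The next lemma is Feige's construction [11]. We include the proof to make the dependence on $K$ explicit.

**Lemma 3.** *Let $\eta$ and $\beta$ be as in Lemma 2(b). Given $\Gamma$ and an integer $\ell\ge8\ln K$, one can construct in time $(|H||\Sigma|)^{O(\ell)}$ a $K$-party instance with $T=H^\ell$ and $L=\Sigma^\ell$. It is perfect if $\operatorname{val}(\Gamma)=1$, and $2^{-\beta\ell/8}$-sound if $\operatorname{val}(\Gamma)\le1-\eta$.*

*Proof.* By Hoeffding's inequality, a Hamming ball of radius $\ell/4$ in $\{0,1\}^\ell$ has at most $2^\ell\exp(-\ell/8)\le2^\ell/K$ points. We can therefore greedily choose words $b^1,\dots,b^K$ with pairwise distances greater than $\ell/4$.

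On test $\tau=(h_1,\dots,h_\ell)$, coordinate $i$ of the question to party $k$ is the left end of $h_i$ if $b_i^k=1$, and its right end otherwise. Each $(a_1,\dots,a_\ell)\in\Sigma^\ell$ contributes one tuple $\alpha$ to $R_\tau$. Coordinate $i$ of $\alpha_k$ is $a_i$ if $b_i^k=1$, and $\pi_{h_i}(a_i)$ otherwise. A labeling that satisfies all edges of $\Gamma$ gives perfect strategies.

Let $k\ne l$. After possibly exchanging them, there is a set $I$ of at least $\ell/8$ coordinates with $b_i^k=1$ and $b_i^l=0$. Fix $h_i$ for all $i\notin I$. The answers of the two parties in the coordinates $I$ now define a labeling of $\Gamma^{|I|}$. Agreement implies that this labeling satisfies the edge $(h_i)_{i\in I}$. If $\operatorname{val}(\Gamma)\le1-\eta$, this happens with probability at most $2^{-\beta\ell/8}$. Averaging over the fixed edges completes the proof. ■

**Lemma 4.** *A $K$-party instance can be transformed in polynomial time into a $(K,\lambda)$-grid instance of width $O(K|L||T|)$. If the former is perfect, there is a solution with first-stage cost at most $|T|$ and second-stage cost zero. If it is $\delta$-sound, then $z^*\ge(\lambda-K^2\delta/2)|T|$.*

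*Proof.* We may assume that $|L|$ is odd, because adding an unused label preserves both properties. Let $X$ contain all pairs $(\tau,\alpha)$ with $\alpha\in R_\tau$, and a dummy element $\xi_{k,\tau,a}$ for each party $k$, test $\tau$, and label $a$. Define
$$P(k,\tau,a)=\{(\tau,\alpha):\alpha\in R_\tau,\ \alpha_k=a\}\cup\{\xi_{k,\tau,a}\},$$
$$\Phi_k=\bigwedge_{q\in q_k(T)}\ \bigvee_{a\in L}\ \bigwedge_{\tau:\,q_k(\tau)=q}P(k,\tau,a).$$
For fixed $k$, the clauses are nonempty and disjoint. We thus have a read-once system with $W=|L||T|$, to which we apply Lemma 1.

Perfect strategies select one pair $(\tau,\alpha)$ for every test. These $|T|$ elements satisfy all formulas, which proves the first claim.

Now let the instance be $\delta$-sound, and let $Y$ satisfy all formulas. Define $\sigma_k(q)$ as the label of a satisfied term in block $q$ of $\Phi_k$. For each $\tau$, choose an element of $Y\cap P(k,\tau,\sigma_k(q_k(\tau)))$. These elements form a set $Y_k$ of size $|T|$.

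For $k\ne l$, a common element of $Y_k$ and $Y_l$ is a pair $(\tau,\alpha)$ that witnesses agreement at $\tau$. Each test contributes at most one such element, so $|Y_k\cap Y_l|\le\delta|T|$. Consequently,
$$|Y|\ge\sum_k|Y_k|-\sum_{k<l}|Y_k\cap Y_l|\ge K(1-K\delta/2)|T|.$$
Lemma 1 and $\lambda\le K$ give the second claim. ■

We can now prove the main result.

**Theorem 1.** *Fix $K\ge2$, a rational $\lambda\in(1,K]$, and $\varepsilon>0$. Given a $(K,\lambda)$-grid instance and an integer $B$, it is $\mathcal{NP}$-hard to distinguish $z^*\le B$ from $z^*>(\lambda-\varepsilon)B$.*

*Hence, unless $\mathcal P=\mathcal{NP}$, the best polynomial-time ratio for $K$ scenarios is exactly $K$. With inflation at most a rational $\lambda\ge1$, it is exactly $\min\{K,\lambda\}$. Both statements hold for general and for planar undirected graphs.*

*Proof.* Apply Lemma 2(a) with soundness $1/2$, and let $\beta$ correspond to $\eta=1/2$. Choose a constant $\ell\ge8\ln K$ with $K^22^{-\beta\ell/8}<2\varepsilon$. Lemmas 3 and 4 then give a polynomial-time reduction from 3SAT with $B=|T|$ and the stated gap. Proposition 1 supplies the matching algorithms. When the inflation bound exceeds $K$ or is absent, use $(K,K)$-grid instances. ■

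For $K=\lambda=2$, all costs lie in $\{0,1,2\}$. Thus Theorem 1 contains the strong $\mathcal{NP}$-hardness in [25, Theorem 1].

**Corollary 1.** *The gap in Theorem 1 is also $\mathcal{NP}$-hard on directed planar graphs with the same restrictions on costs, probabilities, and terminals. It remains so if the expected second-stage cost is replaced by any risk measure that lies between the expectation and the maximum.*

*Proof.* Replace each edge $ij$ by two new nodes $a,b$ and the arcs $ia,ja,ab,bi,bj$, each with the costs of $ij$. This standard gadget preserves planarity. An undirected solution gives a directed one of equal cost by cutting $ab$ in place of $ij$. Conversely, cut $ij$ whenever one of its five arcs is cut. This gives a feasible undirected solution of no greater cost.

For the second statement, the solutions of the positive instances have second-stage cost zero in every scenario. In the negative instances, the new objective is at least the old one. ■

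### 3.3 | Lower bounds under the exponential time hypothesis

By the sparsification lemma [16], ETH implies that 3SAT cannot be decided in time $2^{o(\nu)}$.

**Theorem 2.** *Assume ETH. For fixed $K\ge2$, rational $\lambda\in(1,K]$, and $\varepsilon>0$, no algorithm attains ratio $\lambda-\varepsilon$ on $(K,\lambda)$-grid instances in time*

(a) *$2^{w^{1-\gamma}}n^{O(1)}$, where $w$ is the width and $\gamma\in(0,1)$ is fixed; or*

(b) *$f(\lceil z^*\rceil)\,n^{O(1)}$, where $f$ is computable.*

*In addition,*

(c) *there is a constant $\theta>0$ such that no polynomial-time algorithm attains ratio $K-1/K$ on all $(K,K)$-grid instances with $K\ge n^{\theta/\log\log n}$.*

*Proof.* (a) We replace Lemma 3 by a construction of linear size, using expanders as in the degree reduction of [20]. Fix $0<\delta<\min\{1,\varepsilon/K^2\}$ and take $\Gamma$ from Lemma 2(a).

For some constant $D$, one can construct in polynomial time a $D$-regular multigraph on any given number of nodes whose normalized adjacency matrix $M$ has all nontrivial eigenvalues in $[-\delta,\delta]$. For example, add loops to the expanders used in [9] and take a power. For every right node $v$ of $\Gamma$, place such a graph on the set $H_v$ of edges at $v$.

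Let $L=\Sigma$ and $T=H\times\{1,\dots,D\}^K$. For a test $\tau=(h,i_1,\dots,i_K)$, let $h_k$ be the $i_k$th neighbor of $h$. The question to party $k$ is the left end of $h_k$, and
$$R_\tau=\{\alpha\in\Sigma^K:\pi_{h_1}(\alpha_1)=\dots=\pi_{h_K}(\alpha_K)\}.$$
If $\operatorname{val}(\Gamma)=1$, this instance is perfect.

Suppose that $\operatorname{val}(\Gamma)\le\delta$, and fix strategies of two parties $k\ne l$. For a right node $v$ and $b\in\Sigma$, let $A_b$ be the set of edges $h\in H_v$ for which $\pi_h$ maps the $\sigma_k$-label of the left end to $b$. Define $A_b'$ in the same way from $\sigma_l$. Let $\mu$ be the uniform measure on $H_v$, and take inner products with respect to $\mu$. Conditional on $h\in H_v$, the probability of agreement is at most
$$\sum_b\langle M\mathbf 1_{A_b},M\mathbf 1_{A_b'}\rangle\le\sum_b\Bigl(\mu(A_b)\mu(A_b')+\delta\sqrt{\mu(A_b)\mu(A_b')}\Bigr)\le\max_b\mu(A_b)+\delta.$$
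The first inequality uses the eigenvalue bound. The second uses Cauchy–Schwarz and the fact that both families partition $H_v$.

Label the left nodes by $\sigma_k$ and each right node by a maximizing $b$. This labeling shows that the average of $\max_b\mu(A_b)$, with weights $|H_v|/|H|$, is at most $\operatorname{val}(\Gamma)$. The instance is therefore $2\delta$-sound.

Lemma 4 now gives a gap of at least $\lambda-K^2\delta>\lambda-\varepsilon$, with $w=O(|H|)\le\nu^{1+o(1)}$ and $n\le\nu^{O(1)}$. An algorithm as in (a) would decide 3SAT in time $2^{o(\nu)}$.

(b) Guruswami et al. [15, Theorem 1.2] proved the following under ETH. For some rational $\eta_0\in(0,1)$, no algorithm that is fixed-parameter tractable in the number $\kappa$ of variables distinguishes satisfiable systems of two-variable constraints from systems in which every assignment violates at least an $\eta_0$ fraction of the constraints. The alphabet is part of the input.

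We first bound the number of constraints. If a pair of variables carries a fraction $\phi$ of the constraints, replace these by $\lfloor2\kappa^2\phi/\eta_0\rfloor$ copies of their conjunction. At most $2\kappa^2/\eta_0$ constraints remain. In the negative case, every assignment violates at least $\kappa^2$ of them.

We may assume that each constraint is satisfiable on its own. Form the projection game that joins every constraint, labeled by its satisfying pairs, to its two variables. It has $O(\kappa^2)$ edges, and its value is 1 in the positive case and at most $1-\eta_0/4$ in the negative case. Lemmas 3 and 4 with a sufficiently large constant $\ell$ produce the gap of Theorem 1 in polynomial time, with $B\le\kappa^{O(1)}$. We may take $f$ to be nondecreasing. Running the supposed algorithm for $f(B)n^{O(1)}$ steps then distinguishes the two cases, a contradiction.

(c) Repeat the proof of Theorem 1 with
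$$\ell=\lceil\sqrt\nu\rceil,\qquad\lambda=K=\bigl\lfloor2^{\min\{\beta,1\}\ell/24}\bigr\rfloor.$$
For large $\nu$, we have $K\ge2$, $\ell\ge8\ln K$, and $2^{-\beta\ell/8}\le K^{-3}$. The gap is therefore at least $K-1/(2K)$. Both the construction time and $n$ are at most $\nu^{O(\ell)}=2^{o(\nu)}$. Also $n\ge|L|\ge2^\ell$, so $\log\log n\ge\frac12\log\nu$. It follows that $\log n/\log\log n=O(\ell)=O(\log K)$. For a suitable $\theta>0$, an algorithm as in (c) would thus contradict ETH. ■

### 3.4 | Unbounded number of scenarios

Many scenarios can simulate a formula that reads its variables repeatedly. This yields a large hardness factor without ETH. We start from the following result.

**Lemma 5.** ([10]). *Let $\Psi$ be a conjunction of disjunctions of conjunctions of unnegated variables, with $N$ variable occurrences. Let $\operatorname{opt}(\Psi)$ be the least number of true variables in a satisfying assignment. For every fixed $\gamma\in(0,1)$, approximating $\operatorname{opt}(\Psi)$ within $2^{\log^{1-\gamma}N}$ is $\mathcal{NP}$-hard.*

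**Theorem 3.** *If $K$ is part of the input, then for every fixed $\gamma\in(0,1)$ it is $\mathcal{NP}$-hard to approximate $(K,K)$-grid instances within $2^{\log^{1-\gamma}n}$.*

*Proof.* Take $\Psi$ as in Lemma 5. By repeating a term where necessary, we make every disjunction have an odd number of terms. This at most doubles the size. Number the occurrences $1,\dots,N$ and choose a prime $r$ with $N<r\le2N$.

Let $X$ contain one copy of each variable for every point of $\mathbb Z_r^2$. There are $K=r^2$ formulas, indexed by $(a,b)\in\mathbb Z_r^2$. To obtain $\Phi_{(a,b)}$, replace occurrence $j$ by the conjunction of the copies of its variable on the line
$$\{(i,ai+b+j):i\in\mathbb Z_r\}.$$
Different occurrences receive disjoint lines. Hence $\Phi$ is a read-once system with singleton clauses. Taking all copies of the true variables shows that $\operatorname{opt}(\Phi)\le r^2\operatorname{opt}(\Psi)$.

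Conversely, let $Y$ satisfy all formulas. Declare a variable true if more than half of its copies lie in $Y$. At most $2|Y|/r^2$ variables are true. We show by two-point sampling [5] that this assignment satisfies $\Psi$.

Choose $(a,b)$ uniformly, and consider an occurrence $j$ of a false variable. The values $ai+b+j$, for $i\in\mathbb Z_r$, are uniform and pairwise independent. Thus the number of copies on this line that lie in $Y$ has mean at most $r/2$ and variance at most $r/4$. By Chebyshev's inequality, all $r$ copies lie in $Y$ with probability at most $1/r$.

Since $N<r$, there is a pair $(a,b)$ for which every occurrence of a false variable is replaced by a conjunction that $Y$ does not satisfy. As $Y$ satisfies $\Phi_{(a,b)}$ and $\Psi$ is monotone, the assignment satisfies $\Psi$.

By Lemma 1 with $\lambda=K$, a $\rho$-approximation for the resulting grid instance gives a $2\rho$-approximation for $\Psi$. Since $n\le N^{O(1)}$, we have $2\cdot2^{\log^{1-\gamma}n}\le2^{\log^{1-\gamma/2}(N/2)}$ for large $N$. Lemma 5 completes the proof. ■

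## 4 | LINEAR RUNNING TIME ALGORITHM FOR BOUNDED TREEWIDTH

A linear-time algorithm for trees is given in [25]. When $K$ is fixed, standard nonserial dynamic programming [2] handles every class of bounded treewidth. Running times in this section count arithmetic operations.

**Lemma 6.** *Given a tree decomposition of width $\omega$ with $O(n)$ bags, the problem can be solved in time $2^{O(K(\omega+1))}n$.*

*Proof.* Fix node vectors $x_i\in\{0,1\}^K$ that satisfy (2.1c). Model (2.1) then separates over the edges, and the least cost of edge $e=ij$ is
$$\min\Bigl\{c_e,\sum_{k:\,x_i^k\ne x_j^k}p^kd_e^k\Bigr\}.$$
Root the decomposition and assign each edge to one bag containing both of its ends. For each bag and each of its at most $2^{K(\omega+1)}$ assignments that respect (2.1c), store the minimum cost of the edges assigned to its subtree. This value is the cost of the bag's own edges plus, for each child, the least stored value among assignments that agree on the common nodes. The least value at the root is $z^*$, and backtracking gives a solution. ■

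A grid instance of width $w$ has a path decomposition of width at most $w+2$. Each bag consists of $s$, $t$, and $w+1$ consecutive grid nodes in row-by-row order. For fixed $K$, the instance can therefore be solved exactly in time $2^{O(w)}n$. By Theorem 2(a), under ETH the exponent cannot be lowered to $w^{1-\gamma}$ even if one asks only for ratio $\lambda-\varepsilon$.

**Theorem 4.** *Fix $K\ge2$ and a minor-closed class $\mathcal C$ of undirected graphs. If some planar graph is not in $\mathcal C$, then the problem on $\mathcal C$ is solvable in linear time. Otherwise, it can be approximated within $K$ in polynomial time, and ratio $K-\varepsilon$ is $\mathcal{NP}$-hard for every $\varepsilon>0$.*

*Proof.* A class that excludes a planar minor has bounded treewidth [26]. A decomposition of bounded width can then be found in linear time [3], and Lemma 6 applies. Otherwise, $\mathcal C$ contains all graphs of Definition 2, and we use Proposition 1 and Theorem 1. ■

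## 5 | CONCLUSIONS

For every fixed number of scenarios, solving the scenarios separately gives the best polynomial-time guarantee for the two-stage stochastic minimum $s-t$ cut problem, unless $\mathcal P=\mathcal{NP}$. This remains true for undirected planar graphs with unit first-stage costs, equal probabilities, and one terminal. Among minor-closed classes, a better ratio is possible only when the treewidth is bounded, and then the problem can be solved exactly.

Two questions are not settled here. First, for an unbounded number of scenarios, Theorems 2(c) and 3 do not determine the best ratio as a function of $n$. Second, our instances contain edges that are free in one scenario and costly in another. It would be interesting to know whether planar instances become easier to approximate when the second-stage costs of each edge are within a constant factor of one another.
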